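# On the Estimation of Network Entropy: Fewer Nodes than Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a graphon measures how far a large network can be compressed. Like the error of the best link predictor, it is the average of a function $\phi$ of the edge probabilities. We determine how well such averages can be estimated from one graph with $n$ nodes.

In a stochastic block model with $K$ communities, the edge probabilities can be learned only when $n\gg K$. We show that polynomially fewer nodes suffice to approximate their averages, and we compute the limiting minimax risk exactly. If $n=K^{1-s}$ with $\frac1{p+1}<s<\frac1p$, this risk equals the error of the best uniform approximation of $\phi$ by polynomials of degree $p$. In particular, $K^{1-\Theta(\sqrt\eta)}$ nodes are necessary and sufficient to estimate the entropy within $\eta$, although almost every node may then be alone in its community. The estimator is a convex program in which the few nodes that share a community calibrate all the others. We also find the minimax rate for the entropy when there are polynomially fewer communities than nodes. For graphons of dimension at most $d\neq 3/2$, the rate is $n^{-1/2}+(n^2\log n)^{-1/(2d+1)}$.

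**Keywords:** graphon, entropy, stochastic block model, functional estimation, polynomial approximation.

## 1. Introduction

Many classical measures of network complexity are entropies (Dehmer and Mowshowitz, 2011), but little is known about the accuracy with which they can be inferred. Issartel (2019) began a statistical theory of network complexity, based on the covering number and the Minkowski dimension of a graphon. The dimension describes the most complex part of the network, and its optimal rate of estimation is $1/\log n$. His paper ends by asking for indices that measure an average complexity and admit faster rates.

We study the entropy and the other averages of the edge probabilities. The number of communities and the dimension reappear here as the parameters that govern the difficulty of the problem.

### 1.1 Modeling assumption

We work in the W-random graph model. A graphon $(\Omega,\mu,W)$ consists of a probability space and a symmetric measurable function $W:\Omega^2\to[0,1]$. Latent points $\omega_1,\dots,\omega_n$ are drawn independently from $\mu$. Given these points, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $W(\omega_i,\omega_j)$. Only $A$ is observed. When $\Omega$ has $K$ elements, this is the stochastic block model (SBM) with $K$ communities.

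### 1.2 Contribution

#### 1.2.1 Complexity indices

For a continuous function $\phi$ on $[0,1]$, let
$$\Phi(W)=\iint\phi\big(W(x,y)\big)\,\mu(dx)\mu(dy).$$
Three choices are of special interest.

- The function $h(t)=-t\log t-(1-t)\log(1-t)$ gives the *entropy* $H(W)$. It is the limit of the Shannon entropy of $A$ divided by $\binom n2$ (Janson, 2013, Theorem D.5).
- The function $\min(t,1-t)$ gives the error rate of a link predictor that knows $W$ and the latent points.
- The function $t(1-t)$ gives the quadratic risk of such a predictor.

#### 1.2.2 Statistical estimation

Let $E_p(\phi)$ be the uniform distance on $[0,1]$ from $\phi$ to the polynomials of degree at most $p$. Our main result says that the limiting risk is a staircase function of the exponent that links $n$ and $K$.

**Theorem 1.** *Let $p\ge1$ be an integer, $\frac1{p+1}<s<\frac1p$ and $n=\lfloor K^{1-s}\rfloor$. For every continuous $\phi$,*
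$$\lim_{K\to\infty}\ \inf_{\widehat\Phi}\ \sup_{W}\ \mathbb E\,\big|\widehat\Phi-\Phi(W)\big|=E_p(\phi),$$
*where the supremum is over all SBMs with at most $K$ communities. The limit is attained in time $n^{O(p)}$.*

No separation, rank or balance condition is imposed. Since $E_p(h)\asymp p^{-2}$, estimating the entropy within a small fixed $\eta$ takes $K^{1-\Theta(\sqrt\eta)}$ nodes. The quadratic risk of the best link predictor can be estimated consistently from about $\sqrt K$ nodes.

The upper bound comes from a stronger, non-asymptotic result. We estimate the moment $\int W(\omega_i,z)^p\mu(dz)$ of an individual node, even when no other sampled node resembles it, at a rate that is optimal up to $\sqrt{\log n}$ (Section 3).

We then treat graphons of bounded dimension, under the small-ball condition of Issartel (2019).

**Theorem 2.** *Let $d>0$, $d\ne3/2$. Over the class $\mathcal D(d,\alpha)$ of Section 2.2, the minimax risk for the entropy is of order*
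$$n^{-1/2}+(n^2\log n)^{-1/(2d+1)}.$$

The entropy therefore has a polynomial rate in every dimension, and the parametric rate below dimension $3/2$. For SBMs whose communities all have measure at least $1/K$, with $K=n^\gamma$, our results give the following picture.

| Range of $\gamma$ | Minimax risk for the entropy |
|---|---|
| $0<\gamma<3/4$ | of order $n^{-1/2}$ |
| $3/4<\gamma<1$ | of order $K^2/(n^2\log n)$ |
| $\gamma=1$ | tends to $0$ |
| $p<\gamma/(\gamma-1)<p+1$ | tends to $E_p(h)$ |

### 1.3 Connection with the literature

#### 1.3.1 Graphon estimation and graphon entropy

The closest work is that of Skeja and Olhede (2023), who estimate $H(W)$ by plugging in a graphon estimator. Their general bound assumes that $W$ is bounded away from $0$ and $1$ and is estimated consistently. For SBMs, this requires $K=o(n)$ (Gao et al., 2015; McMillan and Smith, 2016). García-Pérez et al. (2019) study the limits of link prediction within given network models. We know of no earlier minimax theory for $\Phi(W)$, and of no guarantee for nonlinear $\phi$ when $K\gg n$.

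#### 1.3.2 Neighbors as replicates

A single Bernoulli variable gives no unbiased estimate of the square of its mean. Airoldi et al. (2013) avoid this obstacle by observing several graphs on the same nodes. Zhang et al. (2017) and Issartel (2019) use a similar node as a replicate. In a related Euclidean problem, Li et al. (2025) find the replicates by optimal assignment. These single-sample methods need most points to have a close neighbor.

We keep the objective of the assignment problem but replace its marginal constraints by balance conditions, in the spirit of Zubizarreta (2015). A vanishing fraction of replicated nodes is then enough.

#### 1.3.3 Functional estimation

The duality between polynomial approximation and moment matching is due to Lepski et al. (1999) and Cai and Low (2011). The entropy of a distribution on $K$ symbols needs of order $K/\log K$ samples at any small fixed accuracy (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Theorem 1 shows that networks behave differently.

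The birthday exponent $1-1/p$ also occurs for Rényi entropies (Acharya et al., 2017). Accuracy-dependent exponents occur in the regression problem of Kong and Valiant (2018). Our lower bound matches moments twice: those of the edge probabilities and, following Raskhodnikova et al. (2009), those of the community sizes.

Theorem 2 is a network analogue of the result of Han et al. (2020) for densities. We use their strategy of local averaging and polynomial debiasing. The additional difficulty is that the latent points are unobserved.

**Outline of the paper.** Section 2 defines the classes of graphons. Section 3 treats the moments of a node, and Section 4 the complexity indices. Section 5 lists open questions. The proofs are in the appendices.

**Notation.** We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constants $c,C$ may depend on fixed parameters such as $p$ and $d$, but not on $n$, $K$ or $\epsilon$. Norms of functions refer to $\mu$ or $\mu\otimes\mu$.

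## 2. Model

### 2.1 Setting

The minimax risk over a class $\mathcal C$ of graphons is
$$R_n(\phi,\mathcal C)=\inf_{\widehat\Phi}\sup_{W\in\mathcal C}\mathbb E\,|\widehat\Phi(A)-\Phi(W)|.$$
Let $\mathcal S(K)$ be the class of SBMs with at most $K$ communities. Let $\mathcal S^\circ(K)\subset\mathcal S(K)$ consist of those whose communities all have measure at least $1/K$.

### 2.2 Classes of graphons

A *$K$-partition* is a measurable partition $\mathcal P$ of $\Omega$ whose cells have measure at least $1/K$. We write $W\in\mathcal W(K,\epsilon)$ if some $K$-partition satisfies
$$\sup_{x\in\Omega}\big\|W(x,\cdot)-\mathbb E[W(x,\cdot)\mid\mathcal P]\big\|_2\le\epsilon. \tag{1}$$
We write $W\in\overline{\mathcal W}(K,\epsilon)$ if some $K$-partition satisfies $\|W-\overline W\|_2\le\epsilon$, where $\overline W$ averages $W$ over products of cells.

For a fixed $M_0\ge3$, put
$$\mathcal W_d=\bigcap_{0<\epsilon\le1}\mathcal W(M_0\epsilon^{-d},\epsilon).$$
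For a fixed $0<\alpha\le1/3$, let $\mathcal D(d,\alpha)$ be the class of graphons such that
$$\mu\{y:\|W(x,\cdot)-W(y,\cdot)\|_2\le r\}\ge\alpha r^d\qquad\text{for all }x\in\Omega,\ 0<r\le1.$$
This is condition $H_1$ of Issartel (2019). It implies that the Minkowski dimension is at most $d$.

### 2.3 Illustrative examples

*Stochastic block model.* For $0<\zeta<1$, merge all communities of measure less than $\zeta/K$ into the largest one. They have total measure at most $\zeta$, so
$$\mathcal S(K)\subset\mathcal W(K/\zeta,\sqrt\zeta). \tag{2}$$

*Hölder and geometric graphs.* Let $\mu$ be uniform on $[0,1]^D$, and partition the cube by regular grids. If $W$ is $a$-Hölder with $a\le1$, it belongs to $\mathcal W_d$ and $\mathcal D(d,\alpha)$ with $d=D/a$, for suitable $M_0$ and $\alpha$. The same holds with $d=2D$ for $W(x,y)=1\{\|x-y\|\le r_0\}$.

## 3. Estimation of the moments of a node

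For an integer $p\ge1$, let $g_p(x)=\int W(x,z)^p\mu(dz)$. The normalized degree of node $i$ estimates $g_1(\omega_i)$ with error $O(n^{-1/2})$. We now take $p\ge2$ and describe the estimator for node $1$.

### 3.1 Moment estimator

Choose disjoint sets $U,V$ of $N=\lfloor(n-1)/2\rfloor$ nodes, not containing node $1$. For a set $J$ of $p$ nodes, write $A_{iJ}=A_{Ji}=\prod_{j\in J}A_{ij}$. The arithmetic-geometric mean inequality gives
$$\mathbb E[A_{iJ}\mid\omega]\le\frac1p\sum_{j\in J}W(\omega_i,\omega_j)^p. \tag{3}$$
Equality holds if the nodes of $J$ share a community. We call such nodes *twins*.

When $K\gg n$ and the communities are balanced, there are about $n^p/K^{p-1}$ sets of $p$ twins. We do not know which sets they are. Moreover, twins over-represent the larger communities, whose measures cannot be estimated one by one. We address both problems through weights.

For a probability vector $w$ on the $p$-subsets of $V$, let $\bar w_j=\frac1p\sum_{J\ni j}w_J$, and define
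$$S(w)=\frac1N\sum_{i\in U}\sum_Jw_JA_{iJ},\qquad B(w)=\max_{I\subset U,\,|I|=p}\Big|\sum_{j\in V}\Big(\bar w_j-\frac1N\Big)A_{Ij}\Big|.$$
Put $\mathrm{pen}(w)=10p\,B(w)+\sqrt{\log n}\,\|\bar w\|_2$. The estimator is
$$\widehat w\in\arg\max_w\{S(w)-\mathrm{pen}(w)\},\qquad\widehat g_p(1)=\sum_J\widehat w_JA_{1J}. \tag{4}$$
This is a convex program of size $n^{O(p)}$, and it uses neither $K$ nor $\epsilon$.

The maximum in $B(w)$ includes the unknown twins of $U$, whose products estimate $W^p$. A small value of $B(w)$ thus forces $\bar w$ to integrate the slices of $W^p$ correctly. Among such weights, maximizing $S(w)$ forces near equality in (3).

### 3.2 Consistency of the moment estimator

**Theorem 3.** *For every $W\in\mathcal W(K,\epsilon)$,*
$$\mathbb E\,|\widehat g_p(1)-g_p(\omega_1)|\lesssim\epsilon^2+\sqrt{\Big(\frac1n+\frac{K^{p-1}}{n^p}\Big)\log n}.$$

**Theorem 4.** *For $p\ge2$, $K\ge3$, $\epsilon\ge0$ and large $n$,*
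$$\inf_{\widehat g}\sup_{W\in\mathcal W(K,\epsilon)}\mathbb E\,|\widehat g-g_p(\omega_1)|\gtrsim\min\bigg\{1,\ \epsilon^2+\sqrt{\frac1n+\frac{K^{p-1}}{n^p}}\bigg\}.$$

**Corollary 5.** *For $p\ge2$, the minimax risk for $g_p(\omega_1)$ over $\mathcal W_d$ is of order $n^{-1/2}+n^{-2p/(4+(p-1)d)}$, up to a factor $\sqrt{\log n}$.*

These results are proved in Appendix B. For $d>4$, the rate is faster than $n^{-2/d}$, the typical *squared* distance to a nearest neighbor. This does not contradict the lower bound of Issartel (2019), which rests on a bounded number of atypical nodes. Theorem 3 concerns a node drawn from $\mu$.

## 4. Estimation of the complexity indices

### 4.1 More communities than nodes

Let $\sum_{l\le p}a_lt^l$ be the best uniform approximation of $\phi$. Compute (4) for each node and set
$$\widehat\Phi=a_0+\sum_{l=1}^p\frac{a_l}n\sum_{i=1}^n\widehat g_l(i). \tag{5}$$
The next result contains Theorem 1.

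**Theorem 6.** *Let $\phi$ be continuous, $p\ge1$, $K=K_n$, and let $\mathcal C_n$ be $\mathcal S(K)$ or $\mathcal S^\circ(K)$.*

1. *If $K^{p-1}\log n=o(n^p)$, the maximal risk of (5) over $\mathcal C_n$ is at most $E_p(\phi)+o(1)$.*
2. *If $n^{p+1}=o(K^p)$, then $R_n(\phi,\mathcal C_n)\ge E_p(\phi)-o(1)$.*

The risk is non-decreasing in $K$, and $E_p(\phi)\to0$ by the Weierstrass theorem. This gives the thresholds for consistency.

**Corollary 7.** *If $\phi$ is not a polynomial, then $R_n(\phi,\mathcal S(K_n))\to0$ if and only if $K_n\le n^{1+o(1)}$. If $\phi$ is a polynomial of degree $p\ge2$, the risk tends to zero when $K^{p-1}\log n=o(n^p)$, and stays bounded away from zero when $n^p=o(K^{p-1})$.*

For the error rate of the best link predictor, $E_1=1/4$, $E_2=1/16$ and $E_p\asymp1/p$. For the entropy, $E_p(h)\asymp p^{-2}$. The upper bound follows from the classical one for $t\log t$ (see Wu and Yang, 2016), and the lower bound from (13) below with $\beta\asymp L^{-2}$.

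The supremum in (1) is essential. With an average in its place, no estimator beats the constant $\frac12\log2$.

**Proposition 8.** *Fix $\epsilon,\kappa>0$. If $K\ge n^{1+\kappa}$, then $R_n(h,\overline{\mathcal W}(K,\epsilon))\to\frac12\log2$.*

Theorem 6 and Proposition 8 are proved in Appendix C.

### 4.2 Fewer communities than nodes, and finite dimension

**Theorem 9.** *For $K=\lfloor n^\gamma\rfloor$ with $\gamma\in(0,1)\setminus\{3/4\}$, and for $d\in(0,\infty)\setminus\{3/2\}$,*
$$R_n(h,\mathcal S^\circ(K))\asymp\frac1{\sqrt n}+\frac{K^2}{n^2\log n},\qquad R_n(h,\mathcal D(d,\alpha))\asymp\frac1{\sqrt n}+(n^2\log n)^{-\frac1{2d+1}}.$$
*At $\gamma=3/4$ and $d=3/2$, the risks lie between $cn^{-1/2}$ and $Cn^{-1/2}\log n$.*

The proof is in Appendix D. Averaging edge probabilities can only increase their entropy, so we minimize an estimate of the entropy over partitions of the nodes. In the nonparametric regime, this estimate must be debiased. Debiasing is unstable on heterogeneous blocks, and we first discard such partitions by a quadratic criterion.

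## 5. Discussion

### 5.1 On the limiting risk

Suppose that $p$ conditionally independent graphs were observed on the same nodes, with no assumption on $W$. One could then estimate the first $p$ moments of the edge probabilities, and hence $\Phi(W)$ within $E_p(\phi)$. Theorem 6 shows that a single graph gives this same accuracy once $n$ passes $K^{1-1/p}$ by a logarithmic factor. It gives nothing better until $n$ reaches $K^{1-1/(p+1)}$.

### 5.2 On the rates of estimation

Several questions remain open. A logarithmic factor separates Theorems 3 and 4, and also the two sides of each step of the staircase. For polynomial $\phi$, the average $\Phi(W)$ may admit a faster rate than the moments of a single node. We have not determined the rate for the entropy when $K=n^{1+o(1)}$. Finally, the estimators of Theorem 9 search over all partitions, so they do not run in polynomial time.

## Appendix A. Additional information

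We use the inequalities of Hoeffding, Bernstein, McDiarmid and Efron-Stein, together with symmetrization and contraction (Boucheron et al., 2013). We also use three standard facts.

**Duality.** For continuous $\phi$, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same first $p$ moments and $\nu_1(\phi)-\nu_0(\phi)=2E_p(\phi)$. This follows from the Hahn-Banach and Riesz theorems (Lepski et al., 1999).

**Two priors.** Suppose that under prior $u\in\{0,1\}$, with probability $1-o(1)$, the graphon belongs to the class and the target is within $r$ of a number $z_u$. Suppose also that the total variation distance between the two laws of $A$ is $o(1)$. Coupling these laws shows that the minimax risk is at least $(1-o(1))(\frac12|z_1-z_0|-r)$.

**Parametric bound.** Take two communities, with $W=1/2$ inside the first and $W=0$ elsewhere. If the first has measure $\pi$, then $H(W)=\pi^2\log2$, and $g_p=2^{-p}\pi$ on that community. The values $\pi=\frac12$ and $\pi=\frac12+cn^{-1/2}$ cannot be reliably distinguished, even from the latent points. This proves all our lower bounds of order $n^{-1/2}$.

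## Appendix B. Estimation of the moments

### B.1 Proof of Theorem 3: the upper bound

The classes increase with $K$, so we may assume $K\ge n$. Replace $\Omega$ by $\Omega\times[0,1]$ and split the cells along the new coordinate. We may then assume that each cell $a$ has measure $\pi_a\in[1/K,2/K]$. Put
$$m=\frac{(n/8)^p}{e\,p!\,K^{p-1}}\le n,\qquad\delta=\sqrt{\frac{\log n}m}.$$
We must bound the risk by $C(\epsilon^2+\delta)$. We may assume that $n$ is large and $\delta$ is small.

Let $\mu_p$ be the law on $\Omega^p$ obtained by choosing cell $a$ with probability $\pi_a$ and then drawing $p$ independent points from that cell.

**Step 1: a representative family of twins.** Extend $U$ to an infinite sequence of independent nodes, and keep the first $N'\sim\mathrm{Poisson}(N/2)$. All of them lie in $U$ with probability at least $1-e^{-cn}$. The cell counts are independent Poisson variables with means $N\pi_a/2\le1$. Cell $a$ therefore contains at least $p$ nodes with probability at least
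$$e^{-1}(N\pi_a/2)^p/p!\ge m\pi_a.$$

Using extra coins, select each cell independently with probability exactly $m\pi_a$, and only when it contains at least $p$ nodes. The first $p$ nodes of each selected cell form a set, and we call the family of these disjoint sets $\mathcal T_U$.

For $F:\Omega^p\to[-1,1]$, let $\widehat\mu_p(F)=m^{-1}\sum_{I\in\mathcal T_U}F(\omega_I)$. This is a sum over cells of independent terms bounded by $1/m$. It has mean $\mu_p(F)$ and variance at most $1/m$. By Bernstein's inequality,
$$|\widehat\mu_p(F)-\mu_p(F)|\le C\delta\quad\text{with probability at least }1-n^{-p-1}. \tag{6}$$
In particular, $|\mathcal T_U|=m(1+O(\delta))\le2m$. Conditionally on $\omega_V$, the same argument applies when $F$ also depends on the edges from $I$ to $V$, with $\mu_p(F)$ averaged over these edges.

Define $\mathcal T_V$ symmetrically. The deviation bounds below hold together outside an event of probability $C/n$.

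**Step 2: decomposition.** For $t\in[0,1]^p$, let $\Gamma(t)=\frac1p\sum_lt_l^p-\prod_lt_l\in[0,1]$. This function and its gradient vanish on the diagonal. Hence $\Gamma(t)\le C\sum_l(t_l-b)^2$ for every $b\in[0,1]$.

Write $\Gamma_z(x_1,\dots,x_p)=\Gamma\big((W(x_l,z))_{l\le p}\big)$. Taking for $b$ the average of $W(\cdot,z)$ over the cell, we get from (1)
$$\mu_p(\Gamma_z)\le C\epsilon^2\quad\text{for every }z\in\Omega. \tag{7}$$
Define
$$f_w(x)=\sum_{j\in V}\bar w_jW(x,\omega_j)^p-g_p(x),\qquad G_w(x)=\sum_Jw_J\Gamma_x(\omega_J)\ge0.$$
Then
$$\sum_Jw_J\prod_{j\in J}W(x,\omega_j)=g_p(x)+f_w(x)-G_w(x). \tag{8}$$
Given $\omega_V$, Hoeffding's inequality and a union bound over $J$ yield
$$\sup_w\Big|S(w)-\int(g_p+f_w-G_w)\,d\mu\Big|\le C\delta. \tag{9}$$

**Step 3: the penalty controls $f_w$.** We claim that there is a random variable $Z\ge0$ with $\mathbb EZ\le C\delta$ such that, for all $w$,
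$$\|f_w\|_1\le\tfrac12\mathrm{pen}(w)+C(Z+\delta+\epsilon^2). \tag{10}$$

Let $\tilde f_w(x_1,\dots,x_p)=\frac1p\sum_lf_w(x_l)$. Suppose $X_1,\dots,X_p$ are i.i.d. with mean $b$ and average $\bar X$. Then $|b|\le\mathbb E|\bar X|$ and $\mathbb E|X_1-b|\le p\,\mathbb E|\bar X-b|\le2p\,\mathbb E|\bar X|$. Applying this in each cell gives
$$\|f_w\|_1\le(2p+1)\,\mu_p(|\tilde f_w|).$$

Put $Z=\sup_w|(\widehat\mu_p-\mu_p)(|\tilde f_w|)|$. Given $\omega_V$, the functions $\tilde f_w$ lie in the convex hull of $N$ fixed functions bounded by one. Symmetrization over the cells, contraction and the sub-Gaussian maximal inequality give
$$\mathbb EZ\le\frac4m\,\mathbb E\sqrt{2|\mathcal T_U|\log(2N)}\le C\delta.$$

It remains to bound $\widehat\mu_p(|\tilde f_w|)$. For $I\in\mathcal T_U$, let $W_I(z)=\prod_{i\in I}W(\omega_i,z)$ and $\xi_{Ij}=A_{Ij}-W_I(\omega_j)$. Then
$$\begin{aligned}\tilde f_w(\omega_I)={}&\sum_j\Big(\bar w_j-\frac1N\Big)A_{Ij}+\Big[\frac1N\sum_jA_{Ij}-\int W_I\,d\mu\Big]\\&+\Big[\sum_j\bar w_j\Gamma_{\omega_j}(\omega_I)-\int\Gamma_z(\omega_I)\mu(dz)\Big]-\sum_j\bar w_j\xi_{Ij}.\end{aligned}$$
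Take absolute values, sum over $I$ and divide by $m$.

- The first term contributes at most $2B(w)$.
- The second contributes at most $C\delta$, by Hoeffding's inequality and a union bound over the $p$-subsets of $U$.
- The third contributes at most $C(\epsilon^2+\delta)$. This follows from (7) and from (6), applied to the $N$ functions $\Gamma_{\omega_j}$ and to $\int\Gamma_z\,\mu(dz)$.

The last term must be bounded uniformly in $w$. Condition on the latent points and on $\mathcal T_U$, and let $T=|\mathcal T_U|$. The $\xi_{Ij}$ are independent, centered and bounded by one. For signs $(s_I)$, put
$$X_j=T^{-1/2}\sum_Is_I\xi_{Ij},\qquad Y_j=\big(|X_j|-\sqrt{2\log n}\big)_+.$$
The $Y_j$ are independent, and $\mathbb P(Y_j>t)\le\frac2ne^{-t^2/2}$ for $t\ge0$. Thus $\mathbb Ee^{Y_j^2/4}\le1+2/n$, and $\mathbb P(\sum_jY_j^2>4t)\le e^{2-t}$. Take $t=T+\log n$ and a union bound over the $2^T$ choices of signs. By the Cauchy-Schwarz inequality, for all $w$,
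$$\frac1m\sum_I\Big|\sum_j\bar w_j\xi_{Ij}\Big|\le\frac{\sqrt T}m\Big(\sqrt{2\log n}+2\|\bar w\|_2\sqrt{T+\log n}\Big)\le C(\delta+\|\bar w\|_2).$$
Since $2(2p+1)\le5p$ and $n$ is large, (10) follows.

**Step 4: a good competitor.** Let $w^*$ be uniform on $\mathcal T_V$, so that $\|\bar w^*\|_2\le Cm^{-1/2}$. For each $p$-subset $I$ of $U$, apply (6) to $J\mapsto\frac1p\sum_{j\in J}A_{Ij}$, given $\omega_U$. Both $\sum_j\bar w_j^*A_{Ij}$ and $\frac1N\sum_jA_{Ij}$ are then within $C\delta$ of $\int W_I\,d\mu$. Hence $\mathrm{pen}(w^*)\le C\delta$.

Next apply (6) to $J\mapsto\int\prod_{j\in J}W(x,\omega_j)\mu(dx)$. By (7), its mean is at least $\int g_p\,d\mu-C\epsilon^2$. Together with (8) and (9), this gives
$$S(w^*)-\mathrm{pen}(w^*)\ge\int g_p\,d\mu-C(\delta+\epsilon^2).$$

**Step 5: conclusion.** The maximizer $\widehat w$ satisfies the same inequality. By (9),
$$\|G_{\widehat w}\|_1+\mathrm{pen}(\widehat w)\le\|f_{\widehat w}\|_1+C(\delta+\epsilon^2).$$
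Combining this with (10),
$$\|f_{\widehat w}\|_1+\|G_{\widehat w}\|_1+\mathrm{pen}(\widehat w)\le C(Z+\delta+\epsilon^2).$$

The point $\omega_1$ is independent of $(\widehat w,\omega_V)$. Given these three variables, the mean of $\widehat g_p(1)$ is (8) at $x=\omega_1$. Changing one edge $A_{1j}$ changes $\widehat g_p(1)$ by at most $p\,\bar{\widehat w}_j$. By the Efron-Stein inequality, its conditional standard deviation is at most $p\|\bar{\widehat w}\|_2\le p\,\mathrm{pen}(\widehat w)$. The loss is at most one on the exceptional event. Taking expectations proves the theorem. ∎

### B.2 Proofs of Theorem 4 and Corollary 5

By duality, choose laws $\nu_+,\nu_-$ on $[0,1]$ with the same first $p-1$ moments and different $p$-th moments. Take $k\ge n$ communities of equal measure, with independent uniform signs $\zeta_a$. Given the signs, draw the values $W_{ab}$, $a\le b$, independently from
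$$(1-\beta)\delta_{1/2}+\tfrac\beta2(\nu_{\zeta_a}+\nu_{\zeta_b}).$$
Assume, for a small constant $c$, that
$$\beta\le\tfrac12,\qquad\beta k/\log k\to\infty,\qquad\beta^2n^p/k^{p-1}\le c. \tag{11}$$

With probability $1-o(1)$, every row has at most $2\beta k$ entries different from $1/2$. The trivial partition then shows that $W\in\mathcal W(1,\sqrt\beta)$. Also $W\in\mathcal W(k,0)$.

Let $\zeta$ be the sign of the community of node $1$. By Chebyshev's inequality, $g_p(\omega_1)$ equals a deterministic constant plus $\frac\beta2\int t^p\nu_\zeta(dt)+o_{\mathbb P}(\beta)$. To obtain a risk of order $\beta$, it suffices to show that every guess of $\zeta$ fails with probability bounded away from zero.

Reveal all memberships and the signs of the other communities. With probability at least $1/e$, node $1$ is alone in its community. On this event, only the edges at node $1$ depend on $\zeta$. They form independent blocks, one for each other community.

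For a community with $r$ nodes, the two laws of the block coincide if $r<p$. For every $r$, they are at $\ell_1$-distance at most $\beta$, and they give mass at least $2^{-r-1}$ to each point. Their chi-square divergence is therefore at most $2^{r+1}\beta^2$. The total Kullback-Leibler divergence, integrated over the event, is at most
$$2\beta^2k\sum_{r\ge p}\frac{(2n/k)^r}{r!}\le C\beta^2\frac{n^p}{k^{p-1}}.$$
By Markov's and Pinsker's inequalities, the guess fails with probability bounded away from zero. So the risk is at least of order $\beta$.

For Theorem 4 with $K\ge n$, take $k=\lfloor K\rfloor$ and $\beta=c'\min(1,\sqrt{k^{p-1}/n^p})$. For the term $\epsilon^2$, take $\beta=\min(\epsilon^2,1/2)$ and $k$ large enough. The term $n^{-1/2}$ is given by Appendix A.

For Corollary 5, the upper bound is Theorem 3 with $\epsilon^2=n^{-2p/(4+(p-1)d)}$. For $d\le4$, the lower bound is the parametric one. For $d>4$, take $\beta=c'n^{-2p/(4+(p-1)d)}$ and $k=\lfloor\beta^{-d/2}\rfloor\ge n$. Then (11) holds, and $\mathcal W(1,\sqrt\beta)\cap\mathcal W(k,0)\subset\mathcal W_d$. ∎

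## Appendix C. The limiting risk

### C.1 Proof of Theorem 6: the upper bound

Choose $\zeta\to0$ so slowly that $(K/\zeta)^{p-1}\log n=o(n^p)$. By (2) and Theorem 3, $\mathbb E|\widehat g_l(i)-g_l(\omega_i)|\to0$ for each $l\le p$, uniformly over $\mathcal S(K)$. The average $\frac1n\sum_ig_l(\omega_i)$ has mean $\iint W^l$ and variance at most $1/n$. Hence (5) consistently estimates $\sum_la_l\iint W^l$, which is within $E_p(\phi)$ of $\Phi(W)$. ∎

### C.2 Proof of Theorem 6: the lower bound

Let $\nu_0,\nu_1$ be given by duality. It is not enough to draw all edge probabilities from one of these laws, because two sets of $p$ twins share $p^2$ edges and reveal higher moments. We therefore use both laws under both priors, and hide which of them governs most of the nodes.

**Community sizes.** Fix $\eta>0$. Let $\ell_1,\dots,\ell_{p-1}$ be the Lagrange basis polynomials at the points $1,\dots,p-1$. For $0<x<1$, define the signed measure
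$$\sigma=x^{-2}\delta_x-\sum_{l=1}^{p-1}\ell_l(x)\,l^{-2}\delta_l.$$
Interpolation is exact up to degree $p-2$, so
$$\int\theta^r\sigma(d\theta)=0\qquad\text{for }2\le r\le p. \tag{12}$$
Moreover, $\int\theta\,d\sigma^+\ge1/x$, while $\int\theta\,d\sigma^-$ stays bounded as $x\to0$. Fix $x$ such that $\int\theta\,d\sigma^-\le\eta\int\theta\,d\sigma^+$. Multiplying $\sigma$ by a positive constant and dilating its support preserves both properties. We may thus assume that $|\sigma|$ is a probability measure with mean $2$.

**The priors.** Take $k=\lfloor cK\rfloor$ communities, where $c$ is the ratio of the smallest to the largest point of the support of $\sigma$. Under prior $u\in\{0,1\}$:

- draw $\theta_1,\dots,\theta_k$ independently from $|\sigma|$, and give community $a$ the measure $\theta_a/\sum_b\theta_b\ge1/K$;
- give community $a$ the type $t_a=u$ if $\sigma(\{\theta_a\})>0$, and $t_a=1-u$ otherwise;
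- draw $W_{ab}$, $a\le b$, independently, from $\nu_1$ if $t_a=t_b=1$ and from $\nu_0$ otherwise.

The graphon belongs to $\mathcal S^\circ(K)$. By the law of large numbers, the communities of type $1-u$ have total measure at most $\eta+o_{\mathbb P}(1)$. Given $\theta$, the variance of $\Phi(W)$ tends to zero. Hence
$$|\Phi(W)-\nu_u(\phi)|\le4\eta\|\phi\|_\infty+o_{\mathbb P}(1).$$

**Indistinguishability.** Put $\tau=n/k\to0$. Sample a Poisson number of nodes, with mean $\tau\sum_a\theta_a$. This number exceeds $n$ with probability $1-o(1)$, so it suffices to compare the laws of this graph.

Let $n_a$ be the number of nodes in community $a$, and put $Y_a=(n_a,\,t_a1\{n_a\ge2\})$. The $Y_a$ are i.i.d., and the law of $n_a$ does not depend on $u$. For $r\ge2$ and $t\in\{0,1\}$, the two probabilities of $\{Y_a=(r,t)\}$ differ by
$$\Big|\int e^{-\tau\theta}\frac{(\tau\theta)^r}{r!}\,\sigma(d\theta)\Big|.$$
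Expand the exponential and use (12). The sum of these differences over $r\ge2$ is $O(\tau^{p+1})$. The two laws of $Y=(Y_a)_{a\le k}$ are therefore at total variation distance
$$O(k\tau^{p+1})=O(n^{p+1}/K^p)=o(1).$$
The same quantity bounds the probability that some $n_a$ exceeds $p$.

Suppose now that all $n_a\le p$. Given the counts, the memberships are arranged uniformly at random. Given the memberships and types, the blocks of $A$ are independent. A block involving a community with one node has at most $p$ entries. Its law depends only on the first $p$ moments of $W_{ab}$, and so not on the types. The laws of the other blocks depend only on types recorded in $Y$.

On this event, the law of $A$ given $Y$ is thus the same under both priors. The two laws of $A$ are at distance $o(1)$, and Appendix A gives $\liminf R_n\ge E_p(\phi)-4\eta\|\phi\|_\infty$. Let $\eta\to0$. ∎

### C.3 Proof of Proposition 8

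Choose $p$ with $n^{p+1}=o(K^p)$, and keep the measures and types of Section C.2. Split each community of type $0$ into $n^3$ equal parts. Set $W=1/2$ between points of type $0$. For every pair formed by a community of type $1$ and either a community of type $1$ or a part, draw $W$ uniformly from $\{0,1\}$, independently.

With probability $1-o(1)$, no part is sampled twice. Nodes of type $0$ then behave exactly like nodes of type $1$ that are alone in their community. So the law of $A$ given $Y$ is again the same under both priors, up to an event of vanishing probability.

Under prior $u$, the pairs whose two types equal $u$ have measure at least $1-2\eta-o_{\mathbb P}(1)$. On these pairs, $W$ is constant on products of the original communities. Hence $W\in\overline{\mathcal W}(K,\epsilon)$ with probability $1-o(1)$ when $\eta$ is small. On the same pairs, $h(W)=(1-u)\log2$. Apply Appendix A and let $\eta\to0$. The constant estimator $\frac12\log2$ gives the matching upper bound. ∎

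## Appendix D. Estimation of the entropy

### D.1 Proof of Theorem 9: the lower bound

**Lemma 10.** *For each integer $L\ge3$, there are laws $\nu_0,\nu_1$ on $[0,L^2]$ with the same first $L$ moments, with second moments at most $C$, and with $|\int x\log x\,d(\nu_1-\nu_0)|\ge c$. The constants are absolute.*

*Proof.* Let $\mathcal X=\{0,1,4,\dots,L^2\}\cup\{2,3,5\}$ and $c_x=(L!)^2/\prod_{y\in\mathcal X\setminus\{x\}}(x-y)$. These are the weights of a divided difference, so they annihilate polynomials of degree at most $L$.

We have $|c_0|=1/30$. For $1\le j\le L$,
$$\prod_{0\le l\le L,\ l\ne j}|j^2-l^2|=\tfrac12(L-j)!\,(L+j)!\ge\tfrac12(L!)^2,$$
so $|c_{j^2}|\le Cj^{-6}$. For $y\in\{2,3,5\}$, the product $\prod_{l\ge1}|1-y/l^2|$ converges to a nonzero limit, so $|c_y|\le C$. Hence $\sum_x|c_x|(1+x^2)\le C$.

Now use the identities
$$x\log x=\int_0^\infty\Big(\frac x{1+t}-1+\frac t{x+t}\Big)dt,\qquad\sum_x\frac{c_x}{x+t}=\pm\frac{(L!)^2}{\prod_{y\in\mathcal X}(y+t)},$$
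where the sign depends only on $L$. They give
$$\Big|\sum_xc_x\,x\log x\Big|=\int_0^\infty\frac{dt}{(t+2)(t+3)(t+5)\prod_{l=1}^L(1+t/l^2)}\ge c.$$
The positive and negative parts of $(c_x)$ have the same mass, which lies in $[1/30,C]$. Normalizing them gives $\nu_0$ and $\nu_1$. ∎

For $\beta L^2\le1/2$ and $x\le L^2$, we have $h(\beta x)=-\beta x\log x+\beta x(1-\log\beta)+O(\beta^2x^2)$. If $\beta$ is also below a small constant, it follows that
$$\Big|\int h(\beta x)\,d(\nu_1-\nu_0)\Big|\ge c\beta. \tag{13}$$

Let $n^\kappa\le K\le n^{1-\kappa}$ for a fixed $\kappa>0$. Put $L=\lceil3\log_2n\rceil$ and $\beta=K^2/(16e\,n^2L)$. Under prior $u$, take $K$ equal communities and $W_{ab}=\beta X_{ab}$, where the $X_{ab}$, $a\le b$, are independent with law $\nu_u$. The two means of $H(W)$ differ by at least $c\beta$. Its standard deviation is $O(\beta\log n/K)=o(\beta)$.

Reveal the memberships. With probability $1-o(1)$, every block has $M\le4n^2/K^2$ entries. The probability of each configuration of a block is a polynomial in $W_{ab}$. Summed over configurations, the absolute values of the coefficients of degree $r$ total $\binom Mr2^r$. The two laws of the block are therefore at $\ell_1$-distance at most
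$$\sum_{r>L}\binom Mr(2\beta L^2)^r\le\sum_{r>L}(2eM\beta L)^r\le2^{-L}.$$
Since $K^22^{-L}\to0$, Appendix A gives $R_n(h,\mathcal S^\circ(K))\gtrsim K^2/(n^2\log n)$.

By Hoeffding's inequality, all slices of $W$ have norm at most $C\beta$ with probability $1-o(1)$. Balls of radius $2C\beta$ then have measure one, and all balls have measure at least $1/K$. So $W\in\mathcal D(d,\alpha)$ as soon as $K(2C\beta)^d\le1$. This holds for $K=\lfloor c(n^2\log n)^{d/(2d+1)}\rfloor$ with $c$ small, and then $\beta\asymp(n^2\log n)^{-1/(2d+1)}$. The terms $n^{-1/2}$ come from Appendix A. ∎

### D.2 A debiased estimator for one block

Fix $0<\eta<\kappa$ and put $L=\lfloor\eta\log_2n\rfloor$. For integers $x\ge0$, let
$$\psi(x)=1\{x=0\}-(-1)^x\sum_{j=0}^L\frac{\binom jx}{(j+1)(j+2)}.$$
For $0\le x\le M$, define
$$f_M(x)=x\sum_{k=x}^{M-1}\frac1k+\psi(x),\qquad\widehat h_M(x)=f_M(x)+f_M(M-x),$$
where the first term of $f_M(0)$ is zero. This harmonic term is a classical entropy estimator (see Grassberger, 2003), and $\psi$ corrects its bias.

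The function $\psi$ vanishes for $x>L$, and $|\psi|\le2^L\le n^\eta$. For $M\le n^2$, the first and second differences of $\widehat h_M$ are therefore $O(n^\eta)$.

**Lemma 11.** *Let $n^\kappa\le M\le n^2$. Let $X$ be a sum of $M$ independent Bernoulli variables with means $P_l$. Put $P=\frac1M\sum_lP_l$ and $v=\sum_l(P_l-P)^2$. Then*
$$|\mathbb E\,\widehat h_M(X)-Mh(P)|\lesssim\frac1{\log n}+n^\eta v.$$

*Proof.* We first reduce to the binomial case. Replace two means $a>P>b$ by $P$ and $a+b-P$. For fixed $a+b$, the expectation of $\widehat h_M(X)$ is affine in $ab$, and its slope is an expected second difference. The product increases by half the decrease of $v$. After at most $M$ replacements all means equal $P$, and the expectation has changed by $O(n^\eta v)$.

Now let $X$ be binomial with mean $\lambda=MP$. We have
$$\sum_{k=y+1}^{M-1}\frac1k=\int_0^1\frac{(1-t)^y-(1-t)^{M-1}}t\,dt.$$
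Size-biasing $X$ then gives
$$\mathbb E\Big[X\sum_{k=X}^{M-1}\frac1k\Big]=\lambda\int_P^1\frac{1-(1-t)^{M-1}}t\,dt=-\lambda\log P-b(\lambda)+O(1/M),$$
where $b(\lambda)=\lambda\int_\lambda^\infty e^{-t}\,dt/t$ and $b(0)=0$. The last step uses $\int_0^\infty|(1-t/M)_+^{M-1}-e^{-t}|\,dt=O(1/M)$.

It remains to show that $\mathbb E\psi(X)=b(\lambda)+O(1/\log n)$. The Laguerre polynomials $\mathcal L_j(\lambda)=\sum_x\binom jx(-\lambda)^x/x!$ satisfy, for $\lambda\ge0$ and $0\le t<1$ (Szegő, 1975),
$$|\mathcal L_j(\lambda)|\le e^{\lambda/2},\qquad\sum_{j\ge0}\mathcal L_j(\lambda)t^j=\frac{e^{-\lambda t/(1-t)}}{1-t}.$$
Multiply the series by $e^{-\lambda}(1-t)$ and integrate over $[0,1]$. An integration by parts gives
$$\sum_{j\ge0}\frac{e^{-\lambda}\mathcal L_j(\lambda)}{(j+1)(j+2)}=\int_0^1e^{-\lambda/(1-t)}dt=e^{-\lambda}-b(\lambda).$$
For $X'\sim\mathrm{Poisson}(\lambda)$, we have $\mathbb E[(-1)^{X'}\binom j{X'}]=e^{-\lambda}\mathcal L_j(\lambda)$. Hence $|\mathbb E\psi(X')-b(\lambda)|\le1/(L+2)$.

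If $\lambda\le\log^2n$, Le Cam's Poisson approximation bounds the total variation distance between $X$ and $X'$ by $\lambda^2/M$. Otherwise, each variable is at most $L$ with probability at most $e^{-\lambda/8}$. In both cases $|\mathbb E\psi(X)-\mathbb E\psi(X')|=O(1/\log n)$, because $\eta<\kappa$.

Thus $\mathbb Ef_M(X)=-MP\log P+O(1/\log n)$. Adding the same estimate for $M-X$ proves the lemma. ∎

### D.3 Proof of Theorem 9: the upper bound

Let $K\le n^{1-\kappa}$ and $0<\eta<\kappa$. We prove the two bounds
$$R_n(h,\overline{\mathcal W}(K,\epsilon))\lesssim\epsilon+\frac1{\sqrt n}+\frac{K^2\log n}{n^2}, \tag{14}$$
$$R_n(h,\overline{\mathcal W}(K,\epsilon))\lesssim\epsilon+\frac{K^2}{n^2\log n}+n^\eta\Big(\epsilon^2+\sqrt{\frac{\log n}n}\Big). \tag{15}$$

If $X\ge0$ has mean $b>0$ and standard deviation $s$, Jensen's inequality gives $\mathbb E[X\log(X/b)]\le b\log(1+s^2/b^2)\le s$. For $X$ with values in $[0,1]$, applying this to $X$ and $1-X$ yields
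$$0\le h(\mathbb EX)-\mathbb Eh(X)\le2s. \tag{16}$$

Take disjoint sets $U,V$ of $N=\lfloor n/2\rfloor$ nodes. Write $P_{ij}=W(\omega_i,\omega_j)$ for $(i,j)\in U\times V$. A *grid* $\mathcal G$ partitions each of $U$ and $V$ into at most $K$ groups. Its block $b$ has $M_b$ entries, $X_b$ edges and average probability $P_b$. Let $\mathcal G^*$ be the grid induced by the $K$-partition.

**Proof of (14).** Let $\widehat H=N^{-2}\min_{\mathcal G}\sum_bM_bh(X_b/M_b)$. Using $\mathcal G^*$, concavity and (16), we get $\mathbb E\widehat H\le H(\overline W)\le H(W)+2\epsilon$.

In the other direction, $e^{-N^2\widehat H}$ is the maximum of at most $\Lambda=K^{2N}(N^2+1)^{K^2}$ fixed likelihoods of the edges between $U$ and $V$. Let $e^{-N^2\ell}$ be the true likelihood of these edges given $\omega$. Then $\mathbb Ee^{N^2(\ell-\widehat H)}\le\Lambda$, so
$$\mathbb E(\ell-\widehat H)_+\le N^{-2}\log(1+\Lambda).$$
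The variable $\ell$ is an average of terms with mean $H(W)$ and bounded variance. Two terms are independent unless they share a node, so $\mathbb E|\ell-H(W)|\lesssim n^{-1/2}$. The identity $|x|=x+2(-x)_+$ now gives (14).

**Proof of (15).** Consider only the grids whose groups all have at least $N/(2K)$ nodes. They include $\mathcal G^*$ with probability $1-O(1/n)$, and their blocks have at least $n^\kappa$ entries for large $n$. Put
$$\widehat H(\mathcal G)=\frac1{N^2}\sum_b\widehat h_{M_b}(X_b),\qquad\widehat Q(\mathcal G)=\frac1{N^2}\sum_b\frac{X_b(M_b-X_b)}{M_b-1},$$
$$v(\mathcal G)=\frac1{N^2}\sum_b\sum_{(i,j)\in b}(P_{ij}-P_b)^2,\qquad Q_0=\frac1{N^2}\sum_{i,j}P_{ij}(1-P_{ij}).$$
Computing the variance of $X_b$ gives
$$Q_0+v(\mathcal G)\le\mathbb E[\widehat Q(\mathcal G)\mid\omega]\le Q_0+2v(\mathcal G).$$

Let $\delta=2\sqrt{\log(n)/N}$. Apply McDiarmid's inequality to the edges, with a union bound over at most $K^{2N}$ grids. With probability $1-O(1/n)$, every $\widehat Q(\mathcal G)$ is within $\delta$ of its conditional mean, and every $\widehat H(\mathcal G)$ is within $Cn^\eta\delta$ of its conditional mean.

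Moreover, $v(\mathcal G^*)\le N^{-2}\sum_{i,j}(W-\overline W)^2(\omega_i,\omega_j)$. Hence $\mathbb Ev(\mathcal G^*)\le\epsilon^2$. McDiarmid's inequality for the latent points gives $v(\mathcal G^*)\le\epsilon^2+\delta$ with probability $1-O(1/n)$.

Retain the grids with $\widehat Q(\mathcal G)\le\min\widehat Q+2\epsilon^2+4\delta$. On the above events, $\mathcal G^*$ is retained, and every retained grid has $v(\mathcal G)\le4\epsilon^2+8\delta$. By Lemma 11, every retained grid satisfies
$$\Big|\widehat H(\mathcal G)-\frac1{N^2}\sum_bM_bh(P_b)\Big|\lesssim\frac{K^2}{n^2\log n}+n^\eta(\epsilon^2+\delta).$$
By (16), the average on the left lies between $H_0=N^{-2}\sum_{i,j}h(P_{ij})$ and $H_0+2\sqrt{v(\mathcal G)}$.

Let $\widehat H$ be the minimum of $\widehat H(\mathcal G)$ over the retained grids, projected onto $[0,\log2]$. Since $\mathbb E\sqrt{v(\mathcal G^*)}\le\epsilon$ and $\mathbb E|H_0-H(W)|\lesssim n^{-1/2}$, we obtain (15).

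**Conclusion.** For $\mathcal S^\circ(K)$, take $\epsilon=0$. Use (14) if $\gamma\le3/4$, and (15) with small $\eta$ if $\gamma>3/4$.

For $W\in\mathcal D(d,\alpha)$, take a maximal $\epsilon$-separated set for the distance $\|W(x,\cdot)-W(y,\cdot)\|_2$. Its Voronoi cells contain balls of radius $\epsilon/3$ and have diameter at most $2\epsilon$. Averaging $W$ over one variable at a time shows that
$$W\in\overline{\mathcal W}\big(\alpha^{-1}(3/\epsilon)^d,\,4\epsilon\big).$$
If $d\le3/2$, use (14) with $\epsilon=n^{-1/2}$. If $d>3/2$, use (15) with $\epsilon=(n^2\log n)^{-1/(2d+1)}$, $\kappa=1/(4d+2)$ and small $\eta$. ∎
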